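# Contextual Bandits with Continuous Actions: The Price of Unsmoothed Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Langford, Slivkins and Zhang showed that contextual bandits with continuous actions need no assumption on the losses, provided every competing policy is smoothed by a fixed kernel. We determine how much of this smoothing can be removed, for affine policies and contexts with a bounded density in $p$ dimensions. Against the average of the best $\delta$-fraction of *unsmoothed* policies, the minimax regret is $\min\{T,\sqrt T\,(T/\delta)^{1/(2p+2)}\}$ up to logarithmic factors. Regret is therefore sublinear for $\delta$ down to about $T^{-p}$, and no further, whereas sampling policies at random stops at $1/T$. The lower bound holds for all $\delta\le 1/2$ against an adaptive adversary. For $p\ge4$ and small $\delta$ it also holds, in probability, for i.i.d. data.

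## 1 Introduction

When actions are real numbers and losses are arbitrary, no learner can compete with the best policy, whose good actions may form a null set. The classical remedy is to assume Lipschitz losses. Krishnamurthy et al. (2020), henceforth KLSZ, weaken the benchmark instead. They spread each policy's action over a window of width $h$, and obtain regret $\tilde O(\sqrt{(T/h)\log|\Pi|})$ for all losses.

This bound is optimal for its benchmark, so a worst-case improvement has to strengthen the benchmark. In particular, it says nothing directly about the deterministic policies one started with, since smoothing a policy can change its loss completely. The null-set example shows that *some* deterministic policies are out of reach, but not how many.

> *With no assumption on the losses, how small a fraction of the unsmoothed policies can a learner compete with?*

We answer this for affine policies $x\mapsto b+\langle w,x\rangle$ with $p$-dimensional contexts. The benchmark is the average loss over the best set of parameters of volume $\delta$. The set may have any shape and is unknown to the learner. If it were required to be a cube, the benchmark would be a form of kernel smoothing, and the results of KLSZ would apply.

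| Competing sets of volume $\delta$ | Setting | Regret bound | Status | Sec. |
|---|---|---|---|---|
| Cubes | Adversarial | $O(\sqrt T\,(1/\delta)^{1/(2p+2)})$ | From KLSZ | 3 |
| All | Stochastic | $O(\sqrt{T/\delta})$ | Folklore | 3 |
| All | Adversarial | $\Theta(\sqrt T\,(T/\delta)^{1/(2p+2)})$ | New | 4 |
| All, $\delta\le T^{-\frac{p+4}{p-2}}$, $p\ge4$ | Stochastic, in probability | $\Theta(\sqrt T\,(T/\delta)^{1/(2p+2)})$ | New | 4 |

*Table 1: Rates for uniform contexts and fixed $p$. Logarithms are suppressed, and all rates are capped at $T$.*

Our contributions are:

1. We give an algorithm that attains the rate in the third row with high probability. For uniform contexts with $p\ge\log_2T$, it competes with the best $2^{-p}$-fraction of policies at regret $\tilde O(\mathrm{poly}(p)\sqrt T)$.
2. We prove a matching lower bound. Passing from cubes to arbitrary sets costs a factor $T^{1/(2p+2)}$, and regret is linear once $\delta\le T^{-p}$.
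3. We show that for $p\ge4$ and small $\delta$ the same price is paid on i.i.d. data.

**Our techniques.** Given the context, the action density of a random affine policy is a Radon transform of its parameter density. This transform gains $p/2$ derivatives in $L^2$, so the contexts supply smoothness that the losses lack. The algorithm exploits all of these derivatives through a piecewise polynomial loss estimator, on a partition fitted to its own action density.

Both lower bounds superimpose about $T$ faint ridges with random signs, in place of the usual single needle. In the i.i.d. construction all ridges share a hidden part of their slope. A Kakeya-type estimate shows that the learner cannot concentrate its samples on any ridge without knowing that part.

**Roadmap.** Section 3 defines the benchmark and Section 4 states the results. Section 5 analyzes the algorithm, and Section 6 proves the lower bounds. Section 7 verifies the examples.

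## 2 Related work

Smoothed regret is due to KLSZ, and Majzoubi et al. (2020) give efficient algorithms for it. The closest strengthening is that of Zhu and Mineiro (2022), who compete with all action distributions of bounded density; see also Qin and Zhang (2026) and Yin et al. (2026). Those three papers assume that the expected loss belongs to a known, learnable class. We make no such assumption.

Regret against a top fraction of the competitors was introduced by Chaudhuri et al. (2009) for full information. Chaudhuri and Kalyanakrishnan (2018) study it for stochastic bandits with infinitely many arms. Bandit algorithms of this kind sample about $1/\delta$ competitors, so they give nothing for $\delta\le1/T$.

Our condition on contexts is that of smoothed online learning (Rakhlin et al., 2011; Haghtalab et al., 2021). That literature also restricts the functions involved, for example by VC dimension. The related work on dispersion requires piecewise Lipschitz losses (Balcan et al., 2018).

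The analytic tools are classical. The smoothing property of the Radon transform is standard (Natterer, 1986), and its link to random affine functions appears in Beran et al. (1996). Klartag and Regev (2011) use a spherical version to show that most hyperplanes sample an arbitrary set accurately. Lemma 9 adapts the Fourier proof that measures of dimension greater than two have bounded projections (see Peres and Schlag, 2000).

The algorithm borrows capped weights (Warmuth and Kuzmin, 2008), the confidence bonus of EXP3.P (Auer et al., 2002), and local polynomial estimation (Liu et al., 2021). The i.i.d. lower bound uses a coordinatewise Bayesian argument in the style of Arias-Castro et al. (2013), and an "identical until bad" comparison (Bellare and Rogaway, 2006).

## 3 Top-$\delta$ regret

Let $\mathcal X=[0,1]^p$, $\mathcal A=[0,p+1]$ and $\Theta=[0,1]^{p+1}$. A parameter $\theta=(b,w)$ defines the policy $\pi_\theta(x)=b+\langle w,x\rangle$.

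In round $t$, nature draws a context $x_t$ and a measurable loss $\ell_t:\mathcal A\to[0,1]$. The learner sees $x_t$ and draws $a_t$ from a distribution determined by $x_t$ and the history $H_t=(x_s,a_s,\ell_s(a_s))_{s<t}$. It then observes $\ell_t(a_t)$. All random objects are taken to be jointly measurable.

In the *stochastic* setting the pairs $(x_t,\ell_t)$ are i.i.d. In the *adversarial* setting, as in KLSZ, their law may depend on the entire past $\mathcal F_{t-1}$. Our only assumption is that, given $\mathcal F_{t-1}$, the context $x_t$ has density at most a known constant $D\ge1$.

**Key new definitions.** For $\delta\in(0,1/2]$, let $\mathcal Q_\delta$ be the set of probability densities on $\Theta$ bounded by $1/\delta$. Put
$$L_T(Q)=\sum_{t=1}^T\int Q(\theta)\,\ell_t(\pi_\theta(x_t))\,d\theta .$$
The infimum of $L_T$ over $\mathcal Q_\delta$ is the average loss of the best $\delta$-fraction of policies. We define the realized regret and the pseudo-regret by
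$$\widehat{\mathrm{Reg}}(T,\delta)=\sum_t\ell_t(a_t)-\inf_{Q\in\mathcal Q_\delta}L_T(Q),\qquad
\mathrm{Reg}(T,\delta)=\mathbb E\sum_t\ell_t(a_t)-\inf_{Q\in\mathcal Q_\delta}\mathbb E\,L_T(Q).$$
Clearly $\mathrm{Reg}\le\mathbb E\,\widehat{\mathrm{Reg}}$. If $\widehat{\mathrm{Reg}}\le R$, then the deterministic policies that beat the learner by more than $R$ have volume less than $\delta$.

Two baselines follow from known methods (see Section 7).

**Example 1 (cubes).** A uniformly random parameter in a cube of side $h=\delta^{1/(p+1)}$ acts as a smoothed policy with bandwidth of order $h$. For fixed $p$, the algorithm ContinuousEXP4 of KLSZ competes with all such cubes at pseudo-regret $\tilde O(\sqrt{T/h})$.

**Example 2 (sampling).** In the stochastic setting, running EXP3 on $\lceil\delta^{-1}\ln T\rceil$ random policies gives $\mathrm{Reg}(T,\delta)=\tilde O(\sqrt{T/\delta})$.

**Additional notation.** For $\theta\sim Q$, the action $\pi_\theta(x)$ has density
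$$\bar Q_x(a)=\bar Q(x,a)=\int Q(a-\langle w,x\rangle,w)\,dw .$$
Norms and inner products of functions use Lebesgue measure. The Fourier transform is $\hat f(\xi)=\int f(a)e^{-2\pi i\xi a}\,da$. The role of the number of actions is played by
$$\Lambda=(DT/\delta)^{1/(p+1)} .$$

## 4 Top-$\delta$ regret guarantees

### 4.1 The upper bound

**Theorem 1.** *Let $p\ge1$ and $\alpha\in(0,1)$. In the adversarial setting, with probability at least $1-\alpha$, Algorithm 1 satisfies*
$$\widehat{\mathrm{Reg}}(T,\delta)\le O\Big(p^2\sqrt{T\Lambda\,\log(2pT)\,\log(1/(\alpha\delta))}\Big),$$
*where the implied constant is absolute.*

**Remarks.** Since the loss is arbitrary, it can absorb any known link function. The theorem therefore covers policies $x\mapsto\Psi(x,b+\langle w,\phi(x)\rangle)$, for known measurable $\Psi$ and $\phi$, on any context and action spaces. Only the feature vector $\phi(x_t)\in[0,1]^p$ needs a bounded conditional density.

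**Example 3 (low dimension).** For $p\le4$, ContinuousEXP4 with the rectangular kernel of bandwidth $1/\Lambda$ has $\mathrm{Reg}(T,\delta)=\tilde O(\sqrt{T\Lambda})$. The calculation, given in Section 7, stops at $p=4$ because that kernel exploits only two derivatives.

**The algorithm.** The parameters are
$$r=\lceil p/2\rceil,\qquad h=\frac1{\lceil2\Lambda\rceil},\qquad \tau=\frac1{(p+1)T},\qquad J=\Big\lceil\log_2\frac{r^2}{h\tau}\Big\rceil,$$
$$K=\frac{2rJ(p+1)}h,\qquad \iota=\ln\frac3{\alpha\delta},\qquad \eta=\sqrt{\frac{\iota}{r^2KT}},\qquad \gamma=2\eta r^2 .$$
Divide $\mathcal A$ into *cells* of length $h$. Let $P$ be the orthogonal projection in $L^2(\mathcal A)$ onto the functions that are polynomials of degree less than $r$ on each cell.

> **Algorithm 1.** Start from $Q_1\equiv1$. In round $t$:
>
> 1. Observe $x_t$. Put $f_t=\overline{Q_t}(x_t,\cdot)$ and $u_t=Pf_t$.
> 2. Cut each cell on which $u_t$ is nonconstant at the points where $|u_t|\in\{2\tau,4\tau,\dots,2^J\tau\}$. Call the resulting partition $\mathcal I_t$. Let $P_t$, with integral kernel $\Gamma_t$, be the projection onto piecewise polynomials of degree less than $r$ on $\mathcal I_t$.
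> 3. For $a\in I\in\mathcal I_t$, define
> $$m_t(a)=\max\{|u_t(a)|,\tau\}+\frac{\gamma+\int_I|f_t-u_t|}{|I|},\qquad V_t(a)=\frac{r^2}{\gamma+\frac12\int_If_t}.$$
> 4. Draw $a_t$ from the density $m_t/Z_t$, where $Z_t=\int m_t$. Set
> $$\hat\ell_t(a)=\frac{\Gamma_t(a,a_t)\,\ell_t(a_t)}{m_t(a_t)},\qquad \tilde\ell_t=\hat\ell_t-\eta V_t .$$
> 5. Set $Q_{t+1}(\theta)=\min\{1/\delta,\ c_tQ_t(\theta)e^{-\eta\tilde\ell_t(\pi_\theta(x_t))}\}$, with $c_t$ chosen so that $\int Q_{t+1}=1$.

The cap keeps $Q_t$ in $\mathcal Q_\delta$, so $f_t$ is typically close to the piecewise polynomial $u_t$. The cuts make the sampling density nearly constant on each piece. This controls the variance of the estimator even where $f_t$ almost vanishes. We make no claim of computational efficiency.

### 4.2 Matching lower bounds

Both lower bounds use i.i.d. uniform contexts, so $D=1$.

**Theorem 2.** *For each $p\ge0$ there is $c_p>0$ with the following property. For all $T\ge1$, all $\delta\in(0,1/2]$ and every algorithm, some adaptive adversary forces*
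$$\mathrm{Reg}(T,\delta)\ge c_p\min\{T,\sqrt{T\Lambda}\}.$$

**Theorem 3.** *For each $p\ge4$ there are $c_p>0$ and $T_0$ with the following property. For all $T\ge T_0$, all $\delta\le T^{-(p+4)/(p-2)}$ and every algorithm, there is a stochastic instance on which, with probability at least $0.9$,*
$$\widehat{\mathrm{Reg}}(T,\delta)\ge c_p\,\frac{\min\{T,\sqrt{T\Lambda}\}}{\ln T}.$$

**Remarks.** We have $\Lambda\ge T$ exactly when $\delta\le T^{-p}$. This threshold lies in the range of Theorem 3 for every $p\ge4$. As $p$ grows, that range approaches all of $\delta\le1/T$, the range in which sampling is vacuous.

For $p=0$ there are no contexts, and Theorem 2 gives linear regret for every $\delta\le 1/2$. The randomness of the contexts is thus what makes Theorem 1 possible.

Example 2 beats the rate of Theorem 2 when $\delta$ is polynomially larger than $T^{-1/p}$, so in that range the adversary cannot be i.i.d. Theorem 3 matches the high-probability guarantee of Theorem 1. It does not imply a bound in expectation, because regret can be negative.

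## 5 Analysis: the upper bound

We may assume $\eta\le1$ and $\Lambda\le T$, since otherwise the claimed bound is at least of order $T$.

Write $\mathbb E_t$ for expectation given $\mathcal F_{t-1}$, and $\mathbb E_t'$ for expectation given $(\mathcal F_{t-1},x_t,\ell_t)$. Put $\ell_t'=\ell_t/Z_t$ and $\mathrm{err}(f)=\sqrt{p+1}\,\|f-Pf\|_2$. The range of $P_t$ contains that of $P$, so Cauchy–Schwarz gives
$$\|f-Pf\|_1\le\mathrm{err}(f),\qquad \|f-P_tf\|_1\le\mathrm{err}(f). \tag{1}$$

### 5.1 Auxiliary lemmas

We use four lemmas, which are proved in Section 5.3.

**Lemma 4 (contexts smooth every mixture).** *Every $Q\in\mathcal Q_\delta$ satisfies*
$$\int_{\mathcal X}\|\bar Q_x-P\bar Q_x\|_2^2\,dx\le4(2h)^p/\delta .$$
*Consequently $\mathbb E_t\,\mathrm{err}(\bar Q_{x_t})\le\omega:=2\sqrt{(p+1)\Lambda/T}$ for every $\mathcal F_{t-1}$-measurable $Q\in\mathcal Q_\delta$.*

**Lemma 5 (the estimator).** *In every round:*

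- (a) $Z_t\ge1$ *and* $\|m_t-f_t\|_1\le2\,\mathrm{err}(f_t)+1/T+\gamma K$.
- (b) $\mathbb E_t'\hat\ell_t=P_t\ell_t'$ *and* $|P_t\ell_t'|\le r$.
- (c) $|\hat\ell_t|\le V_t\le1/(2\eta)$ *and* $\mathbb E_t'\hat\ell_t^{\,2}\le V_t$.
- (d) $\langle f_t,|\hat\ell_t|\rangle\le2r^2$ *and* $\langle f_t,V_t\rangle\le2r^2K$.

**Lemma 6 (capped weights).** *For all $Q\in\mathcal Q_\delta$,*
$$\sum_t\langle f_t,\tilde\ell_t-\eta\tilde\ell_t^{\,2}\rangle\le\sum_t\langle\bar Q_{x_t},\tilde\ell_t\rangle+\frac{\ln(1/\delta)}\eta .$$

**Lemma 7 (uniform deviations).** *Let $U$ be a random function on $\Theta$ with $\mathbb Ee^{U(\theta)}\le1$ for every $\theta$. With probability at least $1-\alpha/3$, all $Q\in\mathcal Q_\delta$ satisfy $\int QU\le\iota$.*

### 5.2 Proof of Theorem 1

We compare each side of Lemma 6 with the corresponding true loss.

*The learner.* Let
$$Y_t=\ell_t(a_t)-\langle f_t,\hat\ell_t\rangle+2\eta\langle f_t,\hat\ell_t^{\,2}\rangle .$$
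Lemma 5(c) gives $\tilde\ell_t^{\,2}\le2\hat\ell_t^{\,2}+V_t$. Together with Lemma 5(d), this yields
$$\ell_t(a_t)-\langle f_t,\tilde\ell_t-\eta\tilde\ell_t^{\,2}\rangle\le Y_t+4\eta r^2K .$$
The same two parts give $|Y_t|\le5r^2$.

We have $\mathbb E_t'\ell_t(a_t)=\langle m_t,\ell_t'\rangle$ and $0\le\ell_t'\le1$. Since $P_t$ is self-adjoint, Lemma 5 and (1) give
$$\mathbb E_t'Y_t\le\langle m_t-P_tf_t,\ell_t'\rangle+4\eta r^2K\le3\,\mathrm{err}(f_t)+\frac1T+6\eta r^2K .$$
Apply Lemma 4 to $Q_t$, and the Azuma–Hoeffding inequality to $Y_t-\mathbb E_tY_t$. With probability at least $1-\alpha/3$,
$$\sum_t\ell_t(a_t)\le\sum_t\langle f_t,\tilde\ell_t-\eta\tilde\ell_t^{\,2}\rangle+1+3T\omega+10\eta r^2KT+5r^2\sqrt{2T\iota}. \tag{2}$$

*The comparator.* Define
$$A_t(\theta)=(\tilde\ell_t-P_t\ell_t')(\pi_\theta(x_t)),\qquad B_t(\theta)=(P_t\ell_t'-\ell_t')(\pi_\theta(x_t)).$$
Because $\ell_t'\le\ell_t$,
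$$\sum_t\langle\bar Q_{x_t},\tilde\ell_t\rangle\le L_T(Q)+\int Q\sum_t(A_t+B_t). \tag{3}$$

The inequality $e^z\le1+z+z^2$ for $z\le1$, with Lemma 5(b,c), gives $\mathbb E_t'e^{\eta A_t(\theta)}\le1$. By Lemma 7, with probability at least $1-\alpha/3$, all $Q\in\mathcal Q_\delta$ satisfy $\int Q\sum_tA_t\le\iota/\eta$.

Next, $|B_t|\le2r$. By Hoeffding's lemma, Lemma 7 applies to
$$U=\lambda\sum_t(B_t-\mathbb E_tB_t)-2r^2\lambda^2T,\qquad \lambda=\sqrt{\iota/(2r^2T)}.$$
So with probability at least $1-\alpha/3$, all $Q\in\mathcal Q_\delta$ satisfy $\int Q\sum_t(B_t-\mathbb E_tB_t)\le2r\sqrt{2T\iota}$.

For each fixed $Q$, (1) and Lemma 4 give
$$\int Q\,\mathbb E_tB_t=\mathbb E_t\langle P_t\bar Q_{x_t}-\bar Q_{x_t},\ell_t'\rangle\le\omega .$$
Almost surely this holds for all $Q$ at once, since $\mathcal Q_\delta$ is separable in $L^1$ and $\mathbb E_tB_t$ is bounded.

Combine these bounds with (2), (3) and Lemma 6. With probability at least $1-\alpha$,
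$$\widehat{\mathrm{Reg}}\le1+4T\omega+10\eta r^2KT+\frac{2\iota}\eta+7r^2\sqrt{2T\iota}.$$
The two terms involving $\eta$ sum to $12r\sqrt{KT\iota}$. Finally, $K\le6r(p+1)J\Lambda$ and $J=O(\log(2pT))$. ∎

### 5.3 Proofs for the lemmata

*Proof of Lemma 4.* The Fourier transform of $\bar Q_x$ at $\xi$ equals $\hat Q(\xi,\xi x)$. Let $S(x)=\int|\xi|^p|\hat Q(\xi,\xi x)|^2\,d\xi$. Substituting $y=\xi x$ and using Plancherel's theorem,
$$\int_{\mathbb R^p}S(x)\,dx=\iint|\hat Q(\xi,y)|^2\,dy\,d\xi=\|Q\|_2^2\le1/\delta. \tag{4}$$

Write $\bar Q_x=g+g_1$, where $g$ carries the frequencies $|\xi|\le1/(2h)$. Since $r\ge p/2$,
$$\|g_1\|_2\le(2h)^{p/2}\sqrt{S(x)},\qquad \|g^{(r)}\|_2\le(2\pi)^r(2h)^{p/2-r}\sqrt{S(x)} .$$
On each cell, choose the polynomial $u$ of degree less than $r$ for which $(g-u)^{(i)}$ has mean zero for all $i<r$. Applying the Poincaré inequality $r$ times gives $\|g-u\|_2\le(h/\pi)^r\|g^{(r)}\|_2$ on that cell. Summing squares over the cells and adding $g_1$,
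$$\|\bar Q_x-P\bar Q_x\|_2\le2(2h)^{p/2}\sqrt{S(x)} .$$
The first claim now follows from (4). The second follows from Jensen's inequality and $D(2h)^p/\delta\le\Lambda/T$. ∎

*Proof of Lemma 5.* The orthonormal Legendre polynomial of degree $i$ on an interval $I$ is bounded by $\sqrt{(2i+1)/|I|}$. The projection kernel $\Gamma$ on $I$ therefore satisfies
$$|\Gamma(a,a')|\le\frac{r^2}{|I|},\qquad \int_I\Gamma(a,a')^2\,da'=\Gamma(a,a)\le\frac{r^2}{|I|}. \tag{5}$$

In particular $|u_t|\le r^2/h\le2^J\tau$. Hence $\max\{|u_t|,\tau\}$ varies by a factor of at most two on each piece. Each cell is cut at most $2J(r-1)$ times, so $|\mathcal I_t|\le K$. For $a\in I\in\mathcal I_t$,
$$|I|\,m_t(a)\ge\tfrac12\int_I|u_t|+\gamma+\int_I|f_t-u_t|\ge\gamma+\tfrac12\int_If_t=\frac{r^2}{V_t(a)}. \tag{6}$$

For (a), we have $Z_t\ge\|u_t\|_1+\|f_t-u_t\|_1\ge1$. The second claim follows from (1) and the pointwise bound $|\max\{|u_t|,\tau\}-f_t|\le|u_t-f_t|+\tau$.

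For (b), integrate $\hat\ell_t(a)$ against $m_t/Z_t$. The bound follows from (5) and Cauchy–Schwarz.

For (c), (5) and (6) give $|\hat\ell_t|\le V_t\le r^2/\gamma=1/(2\eta)$. They also give
$$\mathbb E_t'\hat\ell_t(a)^2\le\int_I\frac{\Gamma_t(a,a')^2}{m_t(a')}\,da'\le V_t(a).$$

For (d), each piece satisfies $\int_If_tV_t\le2r^2$, and $\hat\ell_t$ is supported on a single piece. ∎

*Proof of Lemma 6.* Let $z_t(\theta)=\tilde\ell_t(\pi_\theta(x_t))$ and $W_t=Q_te^{-\eta z_t}$. Lemma 5(c) gives $|\eta z_t|\le1$.

The function $\ln(Q_{t+1}/W_t)-\ln c_t$ is nonpositive. It vanishes unless $Q_{t+1}=1/\delta$, and there $Q\le Q_{t+1}$. Hence
$$\int Q\ln\frac{Q_{t+1}}{W_t}\ge\int Q_{t+1}\ln\frac{Q_{t+1}}{W_t}\ge-\ln\int W_t\ge\int Q_t(\eta z_t-\eta^2z_t^2).$$
The left side equals $\int Q\ln(Q_{t+1}/Q_t)+\eta\int Qz_t$. Sum over $t$ and use $Q_{T+1}\le1/\delta$. ∎

*Proof of Lemma 7.* By Markov's inequality, $\int_\Theta e^U\le3/\alpha$ with the stated probability. On this event, Jensen's inequality gives $\int QU\le\ln\int Qe^U\le\iota$. ∎

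## 6 Lower bounds

In this section $C,c>0$ denote constants that depend only on $p$. Norms and inner products of functions of $(x,a)$ are taken over $\mathcal X\times\mathbb R$.

### 6.1 The constructions

**Ridges.** Let $\psi$ be the $(p+1)$-st derivative of a nonzero smooth function supported in $[1/4,3/4]$, scaled so that $|\psi|\le1$. Put $\beta=\frac12\|\psi\|_2^2$. Fix $c_0\in(0,1/(4p+4)]$ such that
$$\int\psi(z)\psi(z+y)\,dz\ge\beta\qquad\text{for }|y|\le pc_0 .$$

Given an integer $n\ge1$, a *site* is a pair $v=(j,k)$ in $\mathcal V=\{0,\dots,n-1\}\times\{0,\dots,n-1\}^p$. We call $k$ its *slope*. Its ridge and its slab are
$$\psi_v(x,a)=\psi(na-j-\langle k,x\rangle),\qquad S_v=\{(x,a):na-j-\langle k,x\rangle\in[0,1)\}.$$
Each slab lies in $\mathcal X\times\mathcal A$, and distinct slabs of the same slope are disjoint.

**Comparators.** For $s\in\{-1,0,1\}$, let $Q_{v,s}$ be the density of $(j+z,k+\zeta)/n$. Here $z$ has density $1+s\psi$ on $[0,1]$, and $\zeta$ is independent and uniform on $[0,c_0]^p$. Different sites give essentially disjoint supports, and
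$$Q_{v,s}\le2c_0^{-p}n^{p+1},\qquad \bar Q_{v,s}=\bar Q_{v,0}+sn\tilde\psi_v\le2n, \tag{7}$$
where $\tilde\psi_v(x,a)=\mathbb E_\zeta\,\psi_v(x,a-\langle\zeta,x\rangle/n)$.

Since $0\le\langle\zeta,x\rangle\le pc_0<1/4$, both $\psi_v$ and $\tilde\psi_v$ vanish outside $S_v$. Both are bounded by one. From $\int\psi=0$ and the choice of $c_0$,
$$\langle\bar Q_{v,0},\psi_v\rangle=0,\qquad \langle\tilde\psi_v,\psi_v\rangle\ge\beta/n,\qquad \|\tilde\psi_v\|_2^2\ge\beta/n. \tag{8}$$

The ridges overlap heavily, but they are nearly orthogonal.

**Lemma 8.** *For real coefficients $y_v$, let $F=\sum_vy_v\psi_v$. Then:*

- (a) $\|F\|_2^2\le\frac Cn\sum_vy_v^2$, *and the same holds with $\tilde\psi_v$ in place of $\psi_v$.*
- (b) $\int_{\mathcal X}\sup_aF(x,a)^2\,dx\le C\sum_vy_v^2$.
- (c) $\sum_v\langle f,\psi_v\rangle^2\le\frac Cn\|f\|_2^2$ *for every $f\in L^2$.*

*Proof.* Put $Y_k(\xi)=\sum_jy_{j,k}e^{-2\pi i\xi j}$. Plancherel's theorem in the variable $na$ gives
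$$\|F\|_2^2=\frac1n\int|\hat\psi(\xi)|^2\int_{\mathcal X}\Big|\sum_kY_k(\xi)e^{-2\pi i\xi\langle k,x\rangle}\Big|^2dx\,d\xi .$$
The inner integrand has period $1/|\xi|$ in each coordinate of $x$. Covering $\mathcal X$ by $\lceil|\xi|\rceil^p$ period cubes bounds the inner integral by $(1+1/|\xi|)^p\sum_k|Y_k(\xi)|^2$.

Since $|\hat\psi(\xi)|\le C\min\{|\xi|^{p+1},|\xi|^{-1}\}$, we have
$$|\hat\psi(\xi)|^2(1+1/|\xi|)^p\le C/(1+\xi^2).$$
Each $Y_k$ has period one and mean square $\sum_jy_{j,k}^2$, which proves (a) for $\psi_v$. Passing to $\tilde\psi_v$ averages translates of $F(x,\cdot)$, and this cannot increase the norm.

Part (c) is the dual of (a). For (b), the same argument with $\psi'$ gives $\|\partial_aF\|_2^2\le Cn\sum_vy_v^2$. Now use $\int\sup_aF^2\,dx\le2\|F\|_2\|\partial_aF\|_2$. ∎

For $p\ge2$ and a *key* $\kappa\in\{0,\dots,n-1\}^2$, let $\mathcal V_\kappa$ be the set of $n^{p-1}$ sites with $(k_{p-1},k_p)=\kappa$. The learner chooses its actions but not its contexts. The next lemma shows that, for a typical key, it cannot favor any slab with that key by more than a logarithmic factor.

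**Lemma 9.** *If $\nu$ is a probability measure on $\mathcal X\times\mathcal A$ whose $x$-marginal is uniform, then*
$$\frac1{n^2}\sum_\kappa\max_{v\in\mathcal V_\kappa}\nu(S_v)\le\frac{12(1+\ln n)}n .$$

*Proof.* Let $v_\kappa=(j_\kappa,k_\kappa)$ attain the maximum for key $\kappa$. The function
$$\varphi(z)=3\Big(\frac{\sin(\pi z/2)}{\pi z/2}\Big)^2$$
dominates $\mathbf 1_{[0,1]}$ and has $\hat\varphi(\xi)=6(1-2|\xi|)_+$. By Fourier inversion,
$$\sum_\kappa\mathbf 1_{S_{v_\kappa}}(x,a)\le6\int_{-1}^1|\Phi(x,\xi)|\,d\xi,\qquad \Phi(x,\xi)=\sum_\kappa e^{2\pi i\xi(j_\kappa+\langle k_\kappa,x\rangle)} .$$
The right side does not depend on $a$, so its integral under $\nu$ is its integral over $\mathcal X$.

Fix $0<|\xi|\le1$ and the first $p-2$ coordinates of $x$. In the last two coordinates, the $n^2$ terms of $\Phi$ are orthogonal on $[0,1/|\xi|]^2\supseteq[0,1]^2$. Hence $\int_{\mathcal X}|\Phi|^2\,dx\le n^2/\xi^2$, and so
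$$\int_{\mathcal X}|\Phi|\,dx\le\min\{n^2,n/|\xi|\}.$$
This bound integrates to $2n(1+\ln n)$ over $[-1,1]$. ∎

### 6.2 Proof of Theorem 2

Fix $M\le n^p$ slopes, and let $W$ consist of the $nM$ sites with these slopes. The values of $n$ and $M$ are chosen below. For uniformly random $\sigma\in\{\pm1\}^W$, put
$$Q_\sigma=\frac1{nM}\sum_{v\in W}Q_{v,\sigma_v},\qquad g_\sigma=\frac1M\sum_{v\in W}\sigma_v\tilde\psi_v,\qquad G_\sigma=\operatorname{sign}g_\sigma .$$
By (7), $\bar Q_\sigma-g_\sigma$ does not depend on $\sigma$.

*The adversary.* In round $t$, the mean loss is
$$\lambda_t=\tfrac12-\tfrac14\big(G_\sigma-\mathbb E[G_\sigma\mid H_t]\big)\in[0,1].$$
The realized loss is $\ell_t(a)=\mathbf 1\{U_t\le\lambda_t(x_t,a)\}$, with $U_t$ independent and uniform on $[0,1]$. The posterior is defined recursively by Bayes' rule. Each fixed $\sigma$ thus specifies an adaptive adversary.

Given $H_t$, the pair $(x_t,a_t)$ is independent of $\sigma$, so $\mathbb E\,\ell_t(a_t)=1/2$. Any comparator that does not depend on $\sigma$ also has expected loss $1/2$. The advantage of $Q_\sigma$ in round $t$ is
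$$\tfrac12-\mathbb E\langle\bar Q_\sigma,\lambda_t\rangle
=\tfrac14\mathbb E\big\langle g_\sigma-\mathbb E[g_\sigma\mid H_t],G_\sigma\big\rangle
\ge\tfrac14\Big(\mathbb E\|g_\sigma\|_1-\mathbb E\big\|\mathbb E[g_\sigma\mid H_t]\big\|_1\Big). \tag{9}$$

*The first term.* Let $\Sigma=\sum_{v\in W}\tilde\psi_v^2$. Slabs of equal slope are disjoint, so $\Sigma\le M$. By (8), $\int\Sigma\ge\beta M$. Khintchine's inequality now gives
$$\mathbb E\|g_\sigma\|_1\ge\frac1{\sqrt2M}\int\sqrt\Sigma\ge\frac1{\sqrt2M^{3/2}}\int\Sigma\ge\frac\beta{\sqrt{2M}} .$$

*The second term.* Each round reveals at most one bit about $\sigma$. Pinsker's inequality and the independence of the signs give
$$\sum_v\mathbb E\big[\mathbb E[\sigma_v\mid H_t]^2\big]\le2\sum_vI(\sigma_v;H_t)\le2I(\sigma;H_t)\le2T .$$
By Cauchy–Schwarz and Lemma 8(a), the second term in (9) is at most $C\sqrt{T/n}\,/M$. So there is $C_1\ge1$, depending only on $p$, such that (9) is at least $\beta/(12\sqrt M)$ whenever $nM\ge C_1T$.

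*The parameters.* Let $\Lambda'=\min\{\Lambda,T\}$, $n=\lceil C_1\Lambda'\rceil$ and $M=\lceil C_1T/n\rceil$. Then $n^{p+1}\ge C_1T$, so $M\le n^p$ as required. Also $M\le2T/\Lambda'$. By (7),
$$Q_\sigma\le Cn^{p+1}/T\le C_2/\delta$$
for a constant $C_2\ge1$.

Put $\rho=1/(2C_2)$. Since $\delta\le1/2$, the density $1-\rho+\rho Q_\sigma$ belongs to $\mathcal Q_\delta$. Averaged over $\sigma$, the regret against it is at least
$$\frac{\rho\beta T}{12\sqrt M}\ge c\sqrt{T\Lambda'} .$$
Some fixed $\sigma$ attains at least this average. ∎

### 6.3 Proof of Theorem 3

An i.i.d. instance cannot subtract what the learner has found out. We show instead that the learner's observations are indistinguishable from noise. Set
$$n=\Big\lfloor\frac{c_0}2\min\{\Lambda,T\}\Big\rfloor,\qquad q=\frac T{n^{p-1}},\qquad \epsilon=\frac{\sqrt{n/T}}{20p\ln T},\qquad \Delta=\frac{\beta\epsilon T}{16}.$$
The hypotheses give $\min\{\Lambda,T\}\ge T^{2/(p-2)}$. Hence, for large $T$,
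$$n\le T,\qquad n^{p-2}\ge cT^2,\qquad q=o(1),\qquad \sqrt T=o(\Delta). \tag{10}$$
All limits are taken as $T\to\infty$, uniformly in $\delta$ and in the algorithm.

Draw a uniform key $\kappa$. Independently for each $v\in\mathcal V_\kappa$, let $\sigma_v$ equal $+1$ or $-1$ with probability $q/2$ each, and $0$ otherwise. Put
$$g=\epsilon\sum_{v\in\mathcal V_\kappa}\sigma_v\psi_v,$$
and let $G$ be $g$ clipped to $[-1/2,1/2]$. With $U_t$ as before, the losses are
$$\ell_t(a)=\mathbf 1\{U_t\le(1-G(x_t,a))/2\}.$$
Each value of $(\kappa,\sigma)$ gives a stochastic instance. Let $\mathbb P$ be the law of this experiment, and let $\mathbb P_0$ be the law with $G$ replaced by zero.

A round *hits* $v$ if $(x_t,a_t)\in S_v$. Let $\Omega_t$ be the event that every site in $\mathcal V_\kappa$ is hit at most $\epsilon^{-2}$ times before round $t$. These events decrease with $t$, and $\Omega_t$ is determined by $(\kappa,H_t)$.

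**Step 1: clipping is negligible.** At any point, $g$ is a sum of at most $n^{p-2}$ nonzero, independent, centered terms, each bounded by $\epsilon$. Its variance is at most $\epsilon^2T/n$. Both $\epsilon$ and this variance are at most $1/(20p\ln T)$. Bernstein's inequality gives $\mathbb P(|g(x,a)|>1/2)\le2T^{-2p}$.

Moreover $|\partial_ag|\le CT^{p-1}$, and
$$\sup_a|g-G|\le\int_{\mathcal A}|\partial_ag|\,\mathbf 1\{|g|>1/2\}\,da .$$
By Cauchy–Schwarz, for every $x$,
$$\mathbb E\sup_a|g(x,a)-G(x,a)|^2\le C/T^2. \tag{11}$$

**Step 2: a good comparator exists.** Let $W=\{v:\sigma_v\ne0\}$. Its size is binomial with mean $T$, so $|W|\ge T/2$ with probability $1-o(1)$. On this event, (7) and the choice of $n$ show that
$$Q_\sigma=\frac1{|W|}\sum_{v\in W}Q_{v,\sigma_v}\in\mathcal Q_\delta .$$

For $v\in W$, (7) and (8) give
$$\langle\bar Q_{v,\sigma_v},g\rangle\ge\epsilon(\beta-|R_v|),\qquad R_v=\sum_{v'\in\mathcal V_\kappa\setminus\{v\}}\sigma_{v'}\langle\bar Q_{v,\sigma_v},\psi_{v'}\rangle .$$
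Since $\|\bar Q_{v,s}\|_2^2\le2n$, Lemma 8(c) gives $\mathbb E[R_v^2\mid\kappa,\sigma_v]\le Cq$. Therefore $\mathbb E\sum_{v\in W}|R_v|\le CT\sqrt q=o(T)$.

Also $|\langle\bar Q_\sigma,g-G\rangle|\le\int\sup_a|g-G|\,dx$. By (11), the right side has mean $O(1/T)=o(\epsilon)$. Markov's inequality now shows that $\langle\bar Q_\sigma,G\rangle\ge\beta\epsilon/2$ with probability $1-o(1)$.

Given such an instance, $L_T(Q_\sigma)$ is a sum of $T$ independent variables in $[0,1]$, with total mean at most $T/2-4\Delta$. By Chebyshev's inequality and (10),
$$\mathbb P\Big(\inf_{Q\in\mathcal Q_\delta}L_T(Q)\le T/2-3\Delta\Big)=1-o(1). \tag{12}$$

**Step 3: under $\mathbb P_0$, no relevant site is hit often.** Let $N_v$ be the total number of hits on $v$. Let $\nu$ be the average over $t$ of the conditional law of $(x_t,a_t)$ given $H_t$. Its $x$-marginal is uniform. Under $\mathbb P_0$ it is independent of $\kappa$.

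A Bernoulli variable $X$ with mean $u$ satisfies $\mathbb Ee^X\le e^{2u}$. Iterating over the rounds gives $\mathbb E_0\exp(N_v-2T\nu(S_v))\le1$. There are at most $T^{p+1}$ sites, so with probability at least $1-1/T$ all of them satisfy
$$N_v\le2T\nu(S_v)+(p+2)\ln T .$$
On this event, $N_v>\epsilon^{-2}$ implies $\nu(S_v)\ge1/(4T\epsilon^2)\ge(\ln T)^2/n$. Lemma 9 and Markov's inequality over $\kappa$ give
$$\mathbb P_0(\Omega_{T+1})\ge1-C/\ln T. \tag{13}$$

**Step 4: on $\Omega_t$, the posterior mean stays small.** Let $y_v=\mathbb E[\sigma_v\mid\kappa,H_t]$. We claim that, for $v\in\mathcal V_\kappa$,
$$\mathbb E[\mathbf 1_{\Omega_t}y_v^2\mid\kappa]\le4q^2. \tag{14}$$
By Jensen's inequality, it suffices to prove this when all the other signs are revealed as well. Fix them and $\kappa$.

Let $\mathbb E^0$ denote expectation given $\sigma_v=0$. Let $L^\pm$ be the likelihood ratio of $H_t$ under $\sigma_v=\pm1$ against $\sigma_v=0$. The posterior mean of $\sigma_v$ is $q(L^+-L^-)/(2\bar L)$, where
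$$\bar L=1-q+q(L^++L^-)/2\ge1/2 .$$
Its second moment on $\Omega_t$ equals
$$\mathbb E^0\Big[\mathbf 1_{\Omega_t}\frac{q^2(L^+-L^-)^2}{4\bar L}\Big]\le\frac{q^2}2\,\mathbb E^0\big[\mathbf 1_{\Omega_t}\big((L^+)^2+(L^-)^2\big)\big].$$

Changing $\sigma_v$ from $0$ to $\pm1$ changes $G$ by at most $\epsilon$, and only on $S_v$. Recall that $|G|\le1/2$. Given the past, the context and the action, the one-round likelihood ratio thus has second moment at most $1+\frac43\epsilon^2$ in a round that hits $v$. In every other round the ratio equals one.

It follows that $(L^\pm)^2\exp(-\frac43\epsilon^2\cdot\#\{\text{hits on }v\text{ so far}\})$ is a supermartingale under $\mathbb E^0$. Hence $\mathbb E^0[\mathbf 1_{\Omega_t}(L^\pm)^2]\le e^{4/3}<4$, which proves (14).

**Step 5: the learner sees only noise.** Let $G_t=\mathbb E[G\mid\kappa,H_t]$. Under $\mathbb P$, given $(\kappa,H_t,x_t,a_t)$, the observed loss is Bernoulli with mean $(1-G_t(x_t,a_t))/2$.

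Define a law $\mathbb P'$ on $(\kappa,H_{T+1})$ by using $\mathbf 1_{\Omega_t}G_t$ in place of $G_t$ in each round. The laws $\mathbb P$ and $\mathbb P'$ agree on all subsets of $\Omega_t$ that are determined by $(\kappa,H_t)$.

We have $\mathrm{KL}(\mathrm{Ber}(\frac{1-u}2)\,\|\,\mathrm{Ber}(\frac12))\le u^2$. The chain rule, followed by Lemma 8(b), (11) and (14), gives
$$\begin{aligned}
\mathrm{KL}(\mathbb P'\,\|\,\mathbb P_0)
&\le\sum_t\mathbb E\Big[\mathbf 1_{\Omega_t}\int_{\mathcal X}\sup_aG_t(x,a)^2\,dx\Big]\\
&\le\sum_t\Big(C\epsilon^2\,\mathbb E\Big[\mathbf 1_{\Omega_t}\sum_{v\in\mathcal V_\kappa}y_v^2\Big]+\frac C{T^2}\Big)\\
&\le CT\epsilon^2n^{p-1}q^2+\frac CT
\ \le\ \frac{CT^2}{n^{p-2}(\ln T)^2}+\frac CT .
\end{aligned}$$
By (10), this is $o(1)$.

Under $\mathbb P_0$ the learner's total loss is $\mathrm{Binomial}(T,1/2)$. By (10) and (13), the event
$$\Omega_{T+1}\cap\Big\{\sum_t\ell_t(a_t)\ge T/2-\Delta\Big\}$$
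has probability $1-o(1)$ under $\mathbb P_0$. Pinsker's inequality transfers this to $\mathbb P'$. The event lies in $\Omega_{T+1}$, so it has the same probability under $\mathbb P$.

Together with (12), this shows that with probability $1-o(1)$,
$$\widehat{\mathrm{Reg}}(T,\delta)\ge2\Delta\ge c\,\frac{\sqrt{T\min\{\Lambda,T\}}}{\ln T}.$$
Some fixed $(\kappa,\sigma)$ attains at least this probability. ∎

## 7 Calculations for the examples

KLSZ's analysis of ContinuousEXP4 proves the following statement. Let $\Xi$ be a finite family of randomized policies whose action densities, with respect to a common probability measure, are at most $B$. Then the adversarial pseudo-regret against $\Xi$ is $O(\sqrt{TB\log|\Xi|})$. Throughout this section $p$ is fixed.

**Calculation for Example 1.** The intercept is uniform on an interval of length $h$, so we may take $B=(p+1)/h$. Rounding the position of a cube to a grid of mesh $h/T$ changes its distribution by $O(1/T)$ in total variation. It leaves a family with $\log|\Xi|=O(\log(T/h))$.

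**Calculation for Example 2.** Fix $Q\in\mathcal Q_\delta$, and accept each sampled parameter $\theta$ with probability $\delta Q(\theta)$. Some parameter is accepted except with probability $1/T$, and the first accepted one has law $Q$. The expected total loss of the best sampled policy is therefore at most $\mathbb E L_T(Q)+1$. EXP3 adds $\tilde O(\sqrt{T/\delta})$.

**Calculation for Example 3.** Let $K_h$ be the uniform density on $[-h,h]$. For $p\le4$,
$$|1-\hat K_h(\xi)|\le C\min\{1,h^2\xi^2\}\le C|h\xi|^{p/2}.$$
By (4) and Cauchy–Schwarz, every $Q\in\mathcal Q_\delta$ satisfies
$$\mathbb E\,\|K_h*\bar Q_{x_t}-\bar Q_{x_t}\|_1\le C\sqrt{Dh^p/\delta}.$$
KLSZ condition their kernel on $\mathcal A$. This changes the density, in $L^1$, by at most twice the mass that falls outside $\mathcal A$. That mass is bounded by the same norm.

Hence the best smoothed policy has expected total loss at most $\mathbb EL_T(Q)+CT\sqrt{Dh^p/\delta}$. Discretize $\Theta$ as in Example 1 and take $h=1/\Lambda$. This gives $\mathrm{Reg}(T,\delta)=O(\sqrt{T\Lambda\log(2T\Lambda)})$.

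## 8 Conclusions

When contexts have a bounded density, the fixed kernel of smoothed regret can be replaced by an arbitrary unknown set of affine policies of volume $\delta$, still with no assumption on the losses. Up to logarithms the price is a factor $T^{1/(2p+2)}$, and sublinear regret ends at $\delta\approx T^{-p}$.

Three questions remain open: the stochastic rate outside the range of Theorem 3, the stochastic rate in expectation, and the rate for affine policies with vector-valued actions.
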